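# Exact Repair Attains the Bandwidth-Limited Capacity of Storage Systems with Clusters and Separate Nodes When $\beta_C\le\beta_S\le\beta_I$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed storage system with clusters and separate nodes, a cluster node is repaired with $\beta_I$ symbols from each intra-cluster helper and $\beta_C$ symbols from each cross-cluster helper, while a separate node takes $\beta_S$ symbols from each helper. The cut-set bound for this model concerns functional repair. We prove that linear exact-repair codes attain it whenever $\beta_C\le\beta_S\le\beta_I$ and every node has room for all that it downloads. The numbers of clusters, separate nodes and helpers are arbitrary. In particular, minimum-bandwidth codes exist whenever both kinds of node have the same total repair bandwidth. When the cluster size divides the number of nodes used for data collection, we also find the least $\beta_S\ge\beta_C$ at which separate nodes cost no capacity in this regime. The codes use generic coefficients and large sub-packetization.

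## I. Introduction

A distributed storage system (DSS) replaces a failed node by downloading data from $d$ helper nodes. The tradeoff between node storage and repair bandwidth was determined in [1] for functional repair, where the new content may differ from the lost one. Exact repair attains the minimum-bandwidth (MBR) end of this tradeoff [2], [3], but misses most interior points [3]. Recent progress on the exact-repair tradeoff of homogeneous DSSs appears in [4].

For DSSs with clusters, the capacity was obtained in [5] and MBR codes in [6], with all surviving nodes acting as helpers. Wang, Wang and Luo [7] allowed fewer helpers and added separate nodes, which belong to no cluster and have their own per-helper bandwidth $\beta_S$. They analysed cuts through at most one separate node. They left open both the role of $\beta_S$ and the construction of codes for such systems. The sequel [8] treats one separate node with $\beta_S=\beta_C$. According to its abstract, [9] extends the min-cut analysis to several separate nodes and illustrates it with a class of codes. Codes with nonuniform download at minimum storage are built in [10].

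The main difficulty arises for $\beta_S>\beta_C$. This case is natural, since a separate node has no cheap local helpers and must compensate elsewhere. In the MBR codes of [2], [3], [6], two nodes help each other with the same symbols. Here a cluster node gives a separate node more than it gets back. It must do so for arbitrarily many separate nodes, whichever other helpers they choose.

This paper shows that exact repair nevertheless loses nothing, provided that $\beta_C\le\beta_S\le\beta_I$ and the node storage is at least both total repair bandwidths. In this range, therefore, the cut-set bound for the model of [7] cannot be improved even under exact repair. To our knowledge, no general construction attaining it for $\beta_S>\beta_C$ was known.

Several standard ideas are used. Placing symbols on pairs of nodes comes from [3], and doing so inside local groups from [6], [11]. Storing restrictions of a polynomial to lines appears in [12], and sums of permuted copies of a system in [13]. The new ingredients are a code on a union of planes in three-space, a way to make it locally repairable without falling below the bound, and its extension to any number of clusters.

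Section II gives the model and the bound. Section III builds the codes in four lemmas and proves Theorem 1. Section IV gives consequences and a numerical example, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Systems with Clusters and Separate Nodes (CSN-DSSs)

We use the model of [7]. There are $L\ge1$ clusters of $R\ge2$ nodes and $S\ge1$ separate nodes, so $n=LR+S$. Each node stores $\alpha$ symbols, and any $k$ nodes must determine a file of $\mathcal M$ symbols. Let $d=R-1+d_C$, where $d_C\ge0$ and $k\le d\le n-1$.

- A **cluster node** is repaired with $\beta_I$ symbols from each of the other $R-1$ nodes of its cluster and $\beta_C$ symbols from each of any $d_C$ nodes outside it.
- A **separate node** is repaired with $\beta_S$ symbols from each of any $d$ other nodes.

The two repair bandwidths are $\gamma=(R-1)\beta_I+d_C\beta_C$ and $\gamma_S=d\beta_S$. We call the system **bandwidth-limited** if $\alpha\ge\max\{\gamma,\gamma_S\}$. Throughout,
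$$\delta\triangleq\beta_I-\beta_C\ge0,\qquad \sigma\triangleq\beta_S-\beta_C\ge0 .$$
All sizes are rational. A code *attains* given sizes if it realizes a common positive integer multiple of them.

### B. The Cut-Set Bound

Define
$$T_d(j)=\sum_{i=1}^{j}(d-i+1),\qquad F(aR+b)=a\binom R2+T_{R-1}(b)\quad(0\le b\le R).$$
Since $F$ is concave on $\{0,\dots,R\}$, any $j$ cluster nodes meet at least $F(j)$ intra-cluster pairs. Put $j_0=\max\{0,k-S\}$ and $j_1=\min\{k,LR\}$, so that $j_0<j_1$. Let
$$U(j)=\delta F(j)+\sigma\big(T_d(k)-T_d(j)\big),\qquad U^*=\min_{j_0\le j\le j_1}U(j).$$

**Proposition 1.** Under functional or exact repair,
$$\mathcal M\le\beta_CT_d(k)+U^*. \tag{1}$$

*Proof.* This is the information flow graph argument of [1], [7]. Fix $j\in[j_0,j_1]$. Let $j\bmod R$ nodes of one cluster fail, then $\lfloor j/R\rfloor$ whole clusters, then $k-j$ separate nodes, one node at a time.

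Every newcomer uses all earlier newcomers as helpers. This is allowed, because a cluster newcomer has at most $\max\{0,j-R\}\le d_C$ predecessors outside its cluster.

Connect the data collector to the $k$ newcomers, and cut the edges that enter them from original nodes. The $i$th newcomer has $d-i+1$ such edges. If it is the $b$th newcomer of its cluster, $R-b$ of these edges are intra-cluster. The cut therefore has value $\beta_CT_d(k)+U(j)$. ∎

### C. Problem Formulation

We work over $\mathbb C$ first. In a linear code, each node stores a linear function of a message vector. The **rank** of a set of nodes is the rank of their joint linear map. *Generic* means outside a proper algebraic subset.

A **scheme** is a linear exact-repair code with $\beta_C=0$ on which no data collection requirement is imposed. We say that $(\delta,\sigma)$ **achieves** $M$ if, for some integer $\lambda\ge1$, there is a scheme with $\beta_I=\lambda\delta$ and $\beta_S=\lambda\sigma$ in which any $k$ nodes have rank at least $\lambda M$. By taking direct sums, the achievable triples $(\delta,\sigma,M)$ are closed under nonnegative rational combinations.

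For example, the **pair code** puts $\delta$ independent symbols on each intra-cluster pair and stores them at both members. It shows that $(\delta,0)$ achieves $\delta F(j_0)$.

**Proposition 2.** Suppose that $(\delta,\sigma)$ achieves $M$ and the system is bandwidth-limited. Then a linear exact-repair code over a finite field attains $\mathcal M=\beta_CT_d(k)+M$.

*Proof.* Assign $n$ lines in general position in a plane to the nodes. Each node stores the restriction to its line of a bivariate polynomial of degree less than $d$. It is repaired from the values at its intersections with any $d$ other lines, and any $k$ nodes have rank $T_d(k)$. This is a geometric form of the MBR code of [2].

After scaling, add $\beta_C$ copies of this code to the scheme. The bandwidths become $\beta_I,\beta_C,\beta_S$, and any $k$ nodes have rank at least $\mathcal M$. Restrict the message to a generic subspace of dimension $\mathcal M$, so that any $k$ nodes determine it. The content of a node is determined by its download, so it fits in $\alpha$ symbols.

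Decoding and repair are expressed by finitely many matrix identities. The entries of these matrices generate a finitely generated ring. Its quotient by a maximal ideal is a finite field in which the identities still hold. ∎

It remains to show that $(\delta,\sigma)$ achieves $U^*$.

## III. Analysis of Exact Repair in CSN-DSSs

Subsection A builds a code in which separate nodes can be repaired. Subsection B adds local repair, and Subsection C extends the code to $L$ clusters. Subsection D chooses the parameters.

### A. Terminologies and a Code on $R$ Planes

Call an integer $m\ge0$ **admissible** if $d-mR\ge R-1$. Fix such an $m$ and put
$$D=d-mR,\qquad p=D-R+1,\qquad N=\max\{d,(m+1)R\},\qquad \kappa=T_d(mR)-mT_D(R).$$

**Slots and standard sets:** In place of clusters, we first use $N+R$ *slots*, numbered from $0$. Slot $a$ consists of the *cells* $(a,1),\dots,(a,R)$. The first $N$ slots are the *main* slots. For $0\le j\le N$, a *standard set of size $j$* consists of

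- $mR$ whole slots and $j-mR$ cells from each of $R$ further slots, if $mR<j<(m+1)R$;
- $j$ whole slots, otherwise.

It has $Rj$ cells and will stand for $j$ cluster nodes.

**The polynomial code:** Choose algebraically independent complex numbers $z_a$, one for each slot, and $b_s$ for $s=1,2,\dots$. Separate nodes with $s>S$ occur only in proofs. In $\mathbb C^3$ consider the planes
$$\Pi_i:\ z=ix+i^2y\quad(1\le i\le R),\qquad \Sigma_s:\ y=sx+b_s,$$
and let $P=\prod_{i=1}^R(z-ix-i^2y)$. The message is a polynomial $f(x,y,z)$ of total degree less than $D$ in $(x,y)$ and of degree less than $(m+1)R$ in $z$.

- Cell $(a,i)$ stores $f$ on the line $\Pi_i\cap\{z=z_a\}$.
- Separate node $s$ stores $f$ on the $R$ lines $\Pi_i\cap\Sigma_s$.

To help $s$, a cell sends the value of $f$ at the point where its line meets $\Sigma_s$. A separate node $s'$ sends the values at the $R$ points $\Pi_i\cap\Sigma_s\cap\Sigma_{s'}$. Every message to $s$ is thus also a function of the content of $s$.

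**Lemma 1.** The messages from a standard set of size $j\le d$ and from $d-j$ other separate nodes determine the content of $s$.

*Proof.* Use $(x,z)$ as coordinates on $\Sigma_s$. Then $f$ restricts to a polynomial $g$ with $\deg_xg<D$ and $\deg_zg<(m+1)R$, and $P$ restricts to
$$P_s=\prod_{i=1}^R(z-\mu_ix-i^2b_s),\qquad \mu_i=i+si^2 .$$
The $\mu_i$ are distinct and positive. Assuming that all the messages are zero, we must show that $P_s\mid g$.

A whole slot reports $g$ at the points where the line $z=z_a$ meets $\{P_s=0\}$. Node $s'$ does the same for the line $x=(b_{s'}-b_s)/(s-s')$. By algebraic independence, each of these lines meets $\{P_s=0\}$ in $R$ distinct points, and none of these points lies on two of the lines.

Suppose that $g$ vanishes at the $R$ points on such a line $\ell=0$. On that line $g$ is then a multiple of $P_s$, so
$$g=P_su+\ell g',\qquad \deg u\le\deg g-R,\qquad \deg g'\le\deg g-1. \tag{2}$$
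Moreover, $g'$ inherits the zeros of $g$ at the reported points of the other lines.

*Case 1: $mR<j<(m+1)R$.* Apply (2) to the $mR$ whole slots in turn, taking $u=g(x,z_a)/P_s(x,z_a)$. The term $P_su$ has $x$-degree less than $D$ and $z$-degree at most $R$. Each step therefore keeps the bound on the $x$-degree and lowers the bound on the $z$-degree by one. We reach a polynomial $g_1$ with $\deg_xg_1<D$ and $\deg_zg_1<R$.

This polynomial has $R$ zeros on each of the $d-j$ lines $x=\text{const}$, so it is divisible by their equations. The quotient has $x$-degree less than $D-(d-j)=j-mR$. It has $j-mR$ zeros on each of $R$ further lines $z=z_a$, so it vanishes on these lines. Its $z$-degree is less than $R$, so it is zero. Thus $g_1=0$ and $P_s\mid g$.

*Case 2: $j\le mR$ or $j\ge(m+1)R$.* Applying (2) to all $d$ lines, with monic equations, gives
$$g=P_su+\ell_1\cdots\ell_dH,\qquad \deg u\le\deg g-R,\qquad\deg H\le\deg g-d .$$
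It suffices to show that $\deg g<d$. Otherwise $\deg g=d+\nu$ with $0\le\nu\le R-2$.

Let $\hat g$ and $\hat H$ be the homogeneous parts of $g$ and $H$ of degrees $d+\nu$ and $\nu$. The top homogeneous part of $P_s$ vanishes at each $(1,\mu_i)$. Hence
$$\hat g(1,\mu)-\mu^j\hat H(1,\mu)=0\qquad\text{for }\mu=\mu_1,\dots,\mu_R .$$
The first term involves only powers $\mu^l$ with $mR+\nu<l<(m+1)R$. The second involves only those with $j\le l\le j+\nu$. These two ranges are disjoint and contain $R$ exponents in total.

By Descartes' rule of signs, applied to real and imaginary parts, a nonzero polynomial with at most $R$ terms has at most $R-1$ positive roots. Thus $\hat g=0$, a contradiction. ∎

**Lemma 2.** In the polynomial code, a standard set of size $j$ together with $t$ separate nodes has rank at least $R\big(T_d(\min\{j+t,d\})-\kappa\big)$.

*Proof.* The contents of all separate nodes $s=1,2,\dots$ vanish exactly when $P\mid f$. Since $P$ has degree $R$ in $(x,y)$ and degree $R$ in $z$, their joint rank is
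$$(m+1)R\binom{D+1}2-mR\binom{D-R+1}2=R\big(T_D(D)+mT_D(R)\big)=R\big(T_d(d)-\kappa\big).$$
If $j+t\ge d$, the given set contains a helper set as in Lemma 1. It then determines every separate node, and the claim follows.

Now let $i=j+t<d$. A new separate node can be repaired by the given set and $d-i$ further separate nodes. Adding it therefore raises the rank by at most $R(d-i)=R(T_d(i+1)-T_d(i))$. Downward induction on $i$ completes the proof. ∎

### B. Adding Local Repair

Let $0\le\sigma\le\delta$ be integers. For $0\le b\le R$ define
$$\psi(b)=(\delta-\sigma)F(b)-\sigma pb=\delta F(b)-\sigma T_D(b).$$
This function is concave and $\psi(0)=0$. From $T_d(mR+b)=T_d(mR)+T_D(b)$ we obtain
$$\sigma\big(T_d(mR+b)-\kappa\big)+m\psi(R)+\psi(b)=\delta F(mR+b), \tag{3}$$
$$U(mR+b)=U(mR)+\psi(b). \tag{4}$$

We use the following form of Rado's theorem [14], [15]. Let $A$ and $E_v$, $v\in I$, be finitely many subspaces of a finite-dimensional complex vector space. Choose $c$ generic vectors in each $E_v$. Together with $A$, they span a space of dimension
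$$\min_{Y\subseteq I}\Big\{\dim\Big(A+\sum_{v\in Y}E_v\Big)+c\,|I\setminus Y|\Big\}. \tag{5}$$

**Lemma 3.** There are an integer $w\ge1$ and a linear code, the *seed*, on the main slots and the separate nodes, with the following properties.

1. Any two cells of a slot share $w\delta$ symbols, and each cell is determined by the symbols it shares.
2. Lemma 1 holds with messages of $w\sigma$ symbols from a cell and $Rw\sigma$ symbols from a separate node. Each message to $s$ is a function of the content of $s$ and does not depend on the other helpers.
3. A standard set of size $j\le k$ together with $k-j$ separate nodes has rank at least $wRV(j)$, where we may take:
   - **(a)** $V(j)=U(mR)$, if $\psi(R)=0$;
   - **(b)** $V(j)=\min\{U(j),\,U(\min\{k,(m+1)R\})\}$, if $\psi(R)\ge0$ and $j\ge mR$;
   - **(c)** $V(j)=\min\{U(\max\{j,mR\}),\,U(k)\}$, if $k=mR+h$ with $1\le h\le R$ and $\psi(R)\le0\le\psi(h)$.

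*Proof.* Part 1 constructs the seed. Part 2 reduces its ranks to at most four numbers, and Part 3 estimates them.

**Part 1:** On all $N+R$ slots, take the direct sum of $\sigma$ polynomial codes and a pair code with $\delta-\sigma$ symbols on each pair of cells of a slot. Let $\Gamma$ be the group of all permutations of the cells that map slots to slots, and let $w=|\Gamma|$. Form the direct sum of the $w$ copies of this code obtained by relabelling the cells with elements of $\Gamma$.

Impose $w\sigma p$ generic homogeneous linear equations on the content of each main cell. The solutions form the message space of the seed.

Property 2 holds because $\Gamma$ preserves standard sets and restriction to a subspace preserves repair.

For property 1, note that the lines $ix+i^2y=z_a$ of a slot meet pairwise and no three are concurrent. In each polynomial code, a cell thus stores a univariate polynomial of degree less than $D$ and shares its values at $R-1$ distinct points, one with each other cell of its slot. Only $p$ dimensions remain. In total, each pair shares $w\delta$ symbols, and at most $w\sigma p$ dimensions of a cell remain. The generic equations eliminate them.

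**Part 2:** Fix a standard set $J$ of size $j$ in the main slots and a set $\mathcal T$ of $k-j$ separate nodes. For any set $Y$ of cells, let $w\rho(Y)$ be the rank of $Y\cup\mathcal T$ before the equations are imposed. Put
$$B(Y)=\rho(Y)-\sigma p|Y|=\sigma\bar r(Y)+\sum_{a}\psi\big(|Y\cap\text{slot }a|\big). \tag{6}$$
Here $\bar r(Y)$ is the average over $\tau\in\Gamma$ of the rank of $\tau(Y)\cup\mathcal T$ in the polynomial code. It is nondecreasing in $Y$ and obeys the bound of Lemma 2. The function $B$ is submodular and $\Gamma$-invariant.

Apply (5) in the dual of the message space. Let $A$ be spanned by the symbols of $J\cup\mathcal T$, let $E_v$ be spanned by those of the main cell $v$, and let $c=w\sigma p$. The rank of $J\cup\mathcal T$ in the seed equals (5) minus the dimension spanned by the equations, which is at most $c|I|$. Adding $J$ to $Y$ does not increase the expression in (5). Hence this rank is at least $w\min B(Y)$, where $Y\supseteq J$ ranges over sets of main cells.

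By submodularity, the union of all minimizers is a minimizer. It is invariant under the elements of $\Gamma$ that preserve $J$ and the set of main slots. We may therefore assume that $Y$ arises from $J$ by neither, one or both of these operations:

- completing all partly used slots;
- adding all unused main slots.

**Part 3:** We first note that
$$B(Y)\ge R\,U(\min\{i,k\})\quad\text{if $Y$ is standard of size }i\ge j\text{ and }mR\le i\le(m+1)R. \tag{7}$$
Indeed, the sum in (6) equals $R(m\psi(R)+\psi(i-mR))$. If $i\le k$, use $\bar r(Y)\ge R(T_d(k)-\kappa)$ and (3). If $i>k$, then $\bar r(Y)\ge R(T_d(i)-\kappa)$, because $i\le d+1$ and $T_d(d+1)=T_d(d)$. Now (3) gives $B(Y)\ge R\delta F(i)\ge RU(k)$.

*(a)* By concavity $\psi\ge0$. So $B(Y)\ge\sigma R(T_d(k)-\kappa)$, which equals $RU(mR)$ by (3).

*(b)* Adding whole slots cannot lower $B$. If $j\le(m+1)R$, the remaining candidates are covered by (7). If $j>(m+1)R$, then
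$$B(Y)\ge\sigma R(T_d(k)-\kappa)+(m+1)R\psi(R)=RU((m+1)R).$$

*(c)* Concavity gives $\psi\ge0$ on $\{0,\dots,h\}$. In particular $(\delta-\sigma)(R-1)\ge\sigma p$, and therefore $\psi(R)\ge-\sigma pR/2$.

We claim that any set $Y_N$ of $N$ whole slots satisfies
$$B(Y_N)\ge RU(k). \tag{8}$$
For $p=0$ this is (7). For $p\ge1$ we have $N=d=(m+1)R+p-1$ and $T_d(d)-T_d((m+1)R)=p(p-1)/2$. Lemma 2 and (3) give
$$B(Y_N)\ge R\delta F((m+1)R)+(p-1)\Big(\frac{\sigma pR}2+\psi(R)\Big)\ge RU(k).$$

If $j\le mR$, the candidates are $Y_N$ and $J$. Since $\psi(R)\le0$,
$$B(J)\ge\sigma R(T_d(k)-\kappa)+j\psi(R)\ge RU(mR).$$

If $j>mR$, then (7) and (8) cover every candidate but one. The exception occurs when $j<(m+1)R$ and only the $N-(m+1)R$ unused main slots are added.

For this candidate we use the $R$ additional slots. Let $\phi(i)$ be the value of $B$ on $J$ together with $i$ unused whole slots, where $0\le i\le N-mR$. By symmetry and submodularity, $\phi$ is well defined and concave. By (7), $\phi(0)\ge RU(j)$. By (6) and (8),
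$$\phi(N-mR)\ge B(Y_N)+R\psi(j-mR)\ge RU(k).$$
Every value of $\phi$ is therefore at least $R\min\{U(j),U(k)\}$. ∎

### C. From Slots to Any Number of Clusters

The equations of the seed were imposed on only $N$ slots. The next lemma supplies any number of clusters without further equations.

**Lemma 4.** Let $\lambda=wRN\cdot R!$. For every $L$ there is a scheme with $\beta_I=\lambda\delta$ and $\beta_S=\lambda\sigma$ in which any $j$ cluster nodes and $k-j$ separate nodes have rank at least $\lambda V(j)$, in each case of Lemma 3. Two nodes of a cluster help each other with the same symbols.

*Proof.* The message $\mathbf x$ consists of $N\cdot R!$ independent seed messages $\mathbf x_{\pi,a}$, called *layers*. They are indexed by a permutation $\pi$ of $\{1,\dots,R\}$ and by $a\in\mathbb Z_N$. A separate node stores its seed content in every layer.

For each cluster $c$ and each $r\in\{1,\dots,R\}$, choose a generic square matrix $G_{c,r}$ of order $N\cdot R!$. Each component $(G_{c,r}\mathbf x)_{\pi,a}$ is a linear combination of layers, so it is again a seed message. For all $r,\pi,a$, node $i$ of cluster $c$ stores the content of cell $(a,\pi(i))$ for this seed message.

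Helpers send the corresponding seed symbols. This gives the stated bandwidths, and property 1 gives the repair of cluster nodes.

Consider $j\le d$ cluster nodes, and let $J_c$ be the set of their indices in cluster $c$. Choose permutations $\pi_c$ that lay the sets $J_c$ one after another around the cycle $\{1,\dots,R\}$. Put
$$\pi_{c,r}=\begin{cases}\pi_c,& mR<j<(m+1)R,\\ \pi_c+r \pmod R,&\text{otherwise.}\end{cases}$$
Let $n_i$ be the number of pairs $(c,r)$ with $i\in\pi_{c,r}(J_c)$. In the first case, $j-mR$ of the $n_i$ equal $(m+1)R$ and the others equal $mR$. In the second case they all equal $j$. So $\{(b,i):0\le b<n_i\}$ is a standard set of size $j$.

Take distinct numbers $\omega_{c,r}$ and specialize the matrices to
$$(G_{c,r}\mathbf x)_{\pi,a}=\sum_{b=0}^{N-1}(\varepsilon\omega_{c,r})^b\,\mathbf x_{\pi\pi_{c,r}^{-1},\,a-b}.$$
Fix a permutation $\tau$ and indices $a,i$. The chosen nodes hold the content of cell $(a,\tau(i))$ for $n_i$ messages of the form $\sum_b(\varepsilon\omega)^b\mathbf x_{\tau,a-b}$, with distinct $\omega$. For $\varepsilon\ne0$, inverting a Vandermonde matrix turns these messages into
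$$\mathbf x_{\tau,a-b}+O(\varepsilon),\qquad 0\le b<n_i.$$
In the limit $\varepsilon\to0$, layer $(\tau,a)$ is therefore observed on the standard set $\{(a+b,\tau(i)):0\le b<n_i\}$.

Rank is lower semicontinuous. Thus, for generic $G_{c,r}$, the rank of the chosen nodes together with any separate nodes is at least the sum of the corresponding seed ranks over all layers. Property 3 gives the bound $\lambda V(j)$.

Finally, repeat this argument with the messages sent to a separate node $s$ by any $d$ helpers in place of their contents. By property 2, the rank of these messages is at least the rank of $s$. They are functions of the content of $s$, so they determine it.

Only finitely many sets of nodes occur, so one generic choice of the matrices serves them all. ∎

### D. Attaining the Bound

**Theorem 1.** Consider a bandwidth-limited CSN-DSS with $\beta_I,\beta_S\ge\beta_C$. Suppose that at least one of the following holds:
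$$\beta_S\le\beta_I,\qquad d\ge R\lceil k/R\rceil-1,\qquad LR<k .$$
Then a linear exact-repair code over a finite field attains (1). The exact-repair and functional-repair capacities both equal $\beta_CT_d(k)+U^*$.

*Proof.* By Propositions 1 and 2, it suffices to show that $(\delta,\sigma)$ achieves $U^*$. We clear denominators whenever Lemma 4 is used.

Write $k=qR+h$ with $1\le h\le R$. Put $m_0=\lfloor j_0/R\rfloor$ and $m_1=\min\{q,L-1\}$, so that $m_0\le m_1$. Every $m<q$ is admissible. For admissible $m$ let
$$\theta_m=\frac{R-1}{2(d-mR)-R+1}\le1 .$$
These numbers increase with $m$, and $\psi(R)$ has the sign of $\theta_m\delta-\sigma$. Lemma 4 in case (a), together with (4), shows that
$$\text{if }\sigma=\theta_m\delta,\text{ then }(\delta,\sigma)\text{ achieves }U(mR)=U((m+1)R). \tag{9}$$

*Case 1: $m_0$ is admissible and $\sigma\le\theta_{m_0}\delta$.* Any $k$ nodes include $j\ge j_0\ge m_0R$ cluster nodes. Use case (b) with $m=m_0$. Both $j$ and $\min\{k,(m_0+1)R\}$ lie in $[j_0,j_1]$, so $V(j)\ge U^*$.

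*Case 2: $\theta_{m-1}\delta\le\sigma\le\theta_m\delta$ for an admissible $m$ with $m_0<m\le m_1$.* By (9), $U(mR)$ is achieved on both boundary rays. It is linear in $(\delta,\sigma)$, so it is achieved between them. Also $j_0\le mR\le j_1$, so $U(mR)\ge U^*$.

*Case 3: $LR<k$ and $\sigma>\theta_{L-1}\delta$.* Put $\delta'=\sigma/\theta_{L-1}>\delta$. By (9), $(\delta',\sigma)$ achieves
$$\delta'F(LR)+\sigma\big(T_d(k)-T_d(LR)\big).$$
In that scheme, set to zero $\lambda(\delta'-\delta)$ of the symbols shared by each intra-cluster pair. They no longer need to be sent, and every rank drops by at most $\lambda(\delta'-\delta)F(LR)$. Hence $(\delta,\sigma)$ achieves $U(LR)\ge U^*$.

*Case 4: $k\le LR$, $q$ is admissible, and $\sigma>\theta_q\delta$.* Take $m=q$ and
$$\sigma'=\min\{\sigma,\ \delta F(h)/T_D(h)\}\le\delta.$$
On the ray of slope $\theta_q$ we have $\psi(h)\ge0$, so $\sigma'\ge\theta_q\delta$. Case (c) therefore applies to $(\delta,\sigma')$.

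If $\sigma'=\sigma$, it gives $V(j)\ge U^*$. Otherwise $\psi(h)=0$ for $(\delta,\sigma')$. Then (4) and concavity give $V(j)\ge\delta F(k)$, which is at least $U^*$.

These four cases settle everything when $m_1$ is admissible.

*Case 5: $k\le LR$ and $q$ is not admissible.* The hypothesis now gives $\sigma\le\delta$. We first show that $(1,1)$ achieves $U(\max\{j_0,qR\})$.

Let $e=(q+1)R-1-d$, so that $1\le e\le R-1-h$. Apply Lemma 4 with $\delta=\sigma=1$, with $d+e$ helpers and $L+1$ clusters, and with $m=q$. Then $D=R-1$ and $\psi=0$. For a prescribed $k'\in\{k,k+e\}$, case (a) gives every $k'$ nodes rank at least $F(k')$, in units of $\lambda$.

Choose $e$ nodes of the extra cluster. We restrict the message so that everything they send to separate nodes is zero, and then delete that cluster. Separate nodes are now repaired by any $d$ helpers. The restriction depends on $S$.

- If $S\ge h$, take $k'=k+e$ and set the contents of the $e$ nodes to zero. These contents have rank at most $F(e)$. Any $k$ remaining nodes then have rank at least
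$$F(k+e)-F(e)=F(qR)+\sum_{i=1}^h(R-e-i)=U(qR).$$
- If $S<h$, take $k'=k$ and set only their $eS$ messages to separate nodes to zero. Any $k$ remaining nodes then have rank at least
$$F(k)-eS=F(j_0)+\sum_{i=h-S+1}^h(R-e-i)=U(j_0).$$

If $m_0<q$, Cases 1 and 2 cover $\sigma\le\theta_{q-1}\delta$. For $\theta_{q-1}\delta\le\sigma\le\delta$, combine the scheme just built with (9) for $m=q-1$ to achieve $U(qR)$.

If $m_0=q$, combine it with the pair code to achieve $U(j_0)$ for all $0\le\sigma\le\delta$. ∎

## IV. Consequences and Numerical Results

**Corollary 1 (MBR codes).** If $\beta_I\ge\beta_C$ and $\alpha=\gamma=\gamma_S$, then exact repair attains the capacity for all $L,R,S,k,d$ as in Section II.

*Proof.* Here $\sigma=\delta(R-1)/d$ lies in $[0,\delta]$, so Theorem 1 applies. ∎

When $k\le LR$, the cut without separate nodes has value $\beta_CT_d(k)+\delta F(k)$. By [8], one separate node with $\beta_S=\beta_C$ does not lower the capacity if $R\mid k$. In the bandwidth-limited regime, we can now say what any number of separate nodes requires.

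**Corollary 2.** Consider a bandwidth-limited CSN-DSS with $R\mid k$, $k\le LR$ and $\beta_I,\beta_S\ge\beta_C$. Let $t^*=\min\{S,R\}$. A file of size $\beta_CT_d(k)+\delta F(k)$ can be stored if and only if
$$\beta_S\ \ge\ \beta_C+\frac{t^*-1}{2(d-k)+t^*+1}\,(\beta_I-\beta_C). \tag{10}$$
This holds for both functional and exact repair.

*Proof.* Theorem 1 applies because $d\ge k=R\lceil k/R\rceil$. So we need $U(k-t)\ge U(k)$ for $1\le t\le\min\{S,k\}$, that is,
$$\sigma\,\frac{t\,(2(d-k)+t+1)}2\ \ge\ \delta\big(F(k)-F(k-t)\big).$$
The difference $F(k)-F(k-t)$ equals $t(t-1)/2$ for $t\le R$, and it is at most $t(R-1)/2$ for $t>R$. The strongest condition is therefore the one with $t=t^*$. ∎

The threshold (10) stops growing once $S$ reaches $R$.

**Model configuration:** One of the systems plotted in [7] has $L=3$, $R=4$, $k=8$, $d_C=8$ and $\beta_I=2\beta_C$. Take $\beta_C=11$ and $\beta_I=22$, and add $S$ separate nodes with $\beta_S=14$. Then $\gamma=\gamma_S=154$, and we take $\alpha=154$. Condition (10) holds for every $S$, with equality for $S\ge4$.

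The table compares Theorem 1 with the direct sum of the MBR code of [2] and the pair code. That sum stores $\beta_CT_d(k)+\delta F(j_0)$ symbols, which is optimal when $\beta_S=\beta_C$.

| $S$ | 1 | 2 | 3 | 4 or 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| Direct sum of known codes | 792 | 781 | 759 | 726 | 715 | 693 | 660 |
| Theorem 1 (optimal) | 792 | 792 | 792 | 792 | 792 | 792 | 792 |

Any number of separate nodes can thus join this system under exact repair without reducing the file size. Each stores and downloads as much as a cluster node.

## V. Conclusion and Future Work

For bandwidth-limited CSN-DSSs with $\beta_C\le\beta_S\le\beta_I$, exact repair attains the cut-set bound for all node parameters and all permitted helper sets. The same holds for $\beta_S>\beta_I$, except possibly when $k\le LR$ and $d<R\lceil k/R\rceil-1$.

That exceptional range remains open, and we have not treated $\beta_S<\beta_C$ or $\alpha<\max\{\gamma,\gamma_S\}$. The sums over permutations make the sub-packetization very large, and the proof gives no useful bound on the field size. Explicit codes with small parameters would be of practical interest.
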